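# Soft Recovery of the Range Through $\ell_{1,2}$ Minimization: Sharp Thresholds and an $n^{2/3}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $\ell_{1,2}$-minimization fails to recover a column-sparse matrix of low rank, the leading singular vectors of the minimizer may still reveal its range. We determine how many Gaussian measurements this takes. For a well-conditioned $k\times n$ matrix of fixed rank with $s$ non-zero columns of equal length, the answer is $k+\sqrt k\,\min\{s,\ n^{2/3}+n^{1/2}k^{1/4}\}$, up to logarithmic factors. Below this number, the singular vectors are no better than a random guess. In the regime governed by $s\sqrt k$, we also find the sharp constants for the range and for the support. The range appears strictly earlier than the support, while every column of the minimizer is still almost orthogonal to it.

## 1 Introduction

Compressed sensing is mainly concerned with the number of measurements at which a convex program returns the ground truth signal. With fewer measurements the program returns something else, which need not be useless. In this paper we ask how far below the exact recovery threshold one useful feature of the output survives.

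### 1.1 Column-Sparse Matrices of Low Rank

A matrix $Z_0\in\mathbb R^{k,n}$ is $s$-column sparse if it has at most $s$ non-zero columns. Lifting a sparse blind deconvolution problem produces such a matrix, of the form $hz^*$. Its range is spanned by the unknown filter $h$, and its support is that of the message $z$. Given a linear map $\mathcal A:\mathbb R^{k,n}\to\mathbb R^m$, the standard recovery program is
$$\min\ \|Z\|_{1,2}=\sum_i\|Z(i)\|_2\quad\text{subject to }\mathcal A(Z)=\mathcal A(Z_0),\tag{$\mathcal P_{1,2}$}$$
where $Z(i)$ is the $i$-th column. The program ignores the rank, and exact recovery takes at least of the order of $sk$ Gaussian measurements.

### 1.2 Soft Recovery of the Range

Flinth [7] observed that the minimizer $\widehat Z$ often resembles $Z_0$ in three respects even when $\widehat Z\ne Z_0$: the column directions, the support, and the range. He called this *soft recovery*. He gave a certificate for the directions, then deduced a statement about the support, and from these two a statement about the range. The resulting measurement bound appears numerically to scale like $sk$.

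Our question is whether the range has a threshold of its own. Theorem 3.1 shows that it does. Up to logarithmic factors, it is
$$m_*=k+\sqrt k\,\min\{s,n_*\},\qquad n_*=n^{2/3}+n^{1/2}k^{1/4}.\tag{1}$$
For fixed $k$ this is $\min\{s,n^{2/3}\}$. Thus about $n^{2/3}$ measurements suffice even if $Z_0$ is not sparse at all. Theorem 3.2 gives sharp constants, and shows that the three aspects appear in the reverse of the order above. The range comes first, then the support, and the directions only later.

The exponent $2/3$ has a simple informal explanation. For fixed $k$ and $m$ well below $s$, the minimizer has about $m$ non-zero columns. A fraction $s/n$ of them lie in the true support, and each of those has its second moment tilted towards the range by about $m/s$. The total tilt $m^2/n$ has to beat a fluctuation of size $\sqrt m$.

### 1.3 Related Work

The exact recovery threshold of $\mathcal P_{1,2}$ is known [1, 15]. Adding a nuclear norm does not improve on the order achieved by the better of the two norms [14], which has motivated non-convex methods such as [11]. The soft certificates of [7] were extended to atomic norms in [8]. We know of no earlier guarantee for the range of $\widehat Z$ below the order $sk$, and of no corresponding lower bound.

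That a convex estimator behaves like a thresholded noisy copy of the signal is known from approximate message passing [6] and the Gaussian min-max theorem [16]. Quantitative versions for the Lasso, with $m$ proportional to the dimension, are given in [4, 12]. We need such a comparison when $m$ is polynomially smaller than the dimension, and at the scale of the fluctuations of $\widehat Z\widehat Z^*$.

We obtain it from a computation of Kac–Rice type, a method applied to empirical risk minimization in [2, 13], using the incidence-variety technique of [3, Ch. 13]. This computation is only a tool here, and our contribution is the thresholds. The constant in Theorem 3.2(c) is a difference of square roots, like the sparse detection boundary of Ingster [9] and Donoho and Jin [5], and it arises from a similar tail count.

### 1.4 Outline

Section 2 fixes notation and relates $\mathcal P_{1,2}$ to soft thresholding. Section 3 states and proves the main results. Section 4 discusses what they mean for the algorithms of [7]. Two auxiliary lemmas are proved in the Appendix.

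## 2 Preliminaries

The map $\mathcal A$ has independent standard Gaussian entries. Put $d=kn$ and $L=\log d$. We consider sequences of instances with
$$d\to\infty,\qquad L^6\le m\le d/2 .$$
The signal is deterministic and *flat*: there are a set $S$ of size $s\le n$ and unit vectors $h_i$ such that $Z_0(i)=h_i/\sqrt s$ for $i\in S$, and $Z_0(i)=0$ otherwise. Its rank $r<k$ is fixed, and its $r$-th singular value is bounded away from zero. The last condition is automatic for $r=1$.

We write $H=\operatorname{ran}Z_0$, $\Pi_U$ for the projection onto $U$, and $\|\cdot\|$ for the operator norm. The matrix $X_T$ is $X$ with the columns outside $T$ set to zero. Let $\langle X\rangle_r$ be the span of the leading $\min\{r,\operatorname{rank}X\}$ left singular vectors of $X$, with ties broken uniformly at random. Put
$$\Theta(U)=\operatorname{tr}(\Pi_H\Pi_U)\in[0,r].$$

**Definition 2.1.** The range is *recovered* if $\Theta(\langle\widehat Z\rangle_r)\to r$ in probability. It is *missed* if, for all fixed $\delta>\delta'>0$,
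$$\mathbb P\big(\Theta(\langle\widehat Z\rangle_r)\ge\delta\big)\le\mathbb P\big(\Theta(U)\ge\delta'\big)+o(1),$$
where $U$ is a uniformly random $r$-dimensional subspace of $\mathbb R^k$.

If $k\to\infty$, missing the range means that $\langle\widehat Z\rangle_r$ becomes orthogonal to $H$.

### 2.1 Conventions and Probabilistic Tools

We write $a\lesssim b$ if eventually $a\le L^Cb$ for some constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. We write $a\ll b$ if $L^Ca/b\to0$ for every $C$. Along a subsequence, either $a\ll b$ or $a\gtrsim b$. It suffices to prove our claims along a further subsequence of any subsequence, so we make such case distinctions freely.

A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Let $y\sim N(a,I_k)$, $\theta=\|a\|_2^2$ and $\rho=\|y\|_2$. Then $\rho$ is stochastically increasing in $k$ and $\theta$, and
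$$\mathbb P\big(|\rho-\sqrt{k+\theta}|>1+b\big)\le2e^{-b^2/2}.\tag{2}$$
For bounded $F$ we have [10, App. B]
$$\mathbb E[F(\rho)yy^*]=\alpha I+\mathbb E[F(\rho')]\,aa^*,\tag{3}$$
where $\alpha$ is a scalar and $\rho'$ is the analogue of $\rho$ in dimension $k+4$, with the same $\theta$.

The matrix Bernstein inequality [17] says that independent symmetric $k\times k$ matrices with $\|M_i\|\le K$ satisfy, w.o.p.,
$$\Big\|\sum(M_i-\mathbb EM_i)\Big\|\lesssim K+\Big\|\sum\mathbb EM_i^2\Big\|^{1/2}.\tag{4}$$
If the $M_i$ are positive semidefinite, then $\|\sum\mathbb EM_i^2\|\le K\|\sum\mathbb EM_i\|$.

Finally, let $\mathrm{vMF}(\zeta)$ be the von Mises–Fisher law on $\mathbb S^{k-1}$. Its density with respect to the uniform law is $e^{\langle\zeta,u\rangle}/\varphi(\|\zeta\|_2^2)$, where $\varphi$ normalizes.

**Lemma 2.2.** *(a) Let $\epsilon=1/(10L)$. For large $d$ and all $\tau>0$,*
$$\mathbb P(\rho>\tau+\epsilon)\ge\tfrac12\mathbb P(\rho>\tau)-e^{-L^2/2}.$$

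*(b) We have $\varphi(q)\le e^{q/2k}$. If $u\sim\mathrm{vMF}(\zeta)$, then $\|\mathbb Eu\|_2\le\|\zeta\|_2/k$, and $\mathbb Euu^*=cI+c'\zeta\zeta^*$ with $0\le c\le1/k$ and $0\le c'\le1/k^2$.*

*(c) Suppose also that $\|\zeta\|_2^2\le k\bar\theta$. Then the density of $\pm u$, with an independent uniform sign, has second moment at most $\exp(C\min\{\bar\theta,\bar\theta^2\})$ under the uniform law.*

### 2.2 Duality and Soft Thresholding

A feasible $\widehat Z$ solves $\mathcal P_{1,2}$ if and only if some $\widehat V\in\operatorname{ran}\mathcal A^*$ is a subgradient of $\|\cdot\|_{1,2}$ at $\widehat Z$. We call $(\widehat Z,\widehat V)$ an *optimal pair*. In that case, for any $\mu,\tau>0$, the matrix $\mu\widehat Z$ arises from $\mu\widehat Z+\tau\widehat V$ by soft thresholding the columns at level $\tau$.

Accordingly, for $Y\in\mathbb R^{k,n}$ and $\tau>0$, write $Y(i)=\rho_iu_i$ with radii $\rho_i\geq 0$ and unit directions $u_i$. Put
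$$x_i=(\rho_i-\tau)_+,\quad X(i)=x_iu_i,\quad V=Y-X,\quad \mu=\frac{\langle X,V\rangle}{\langle Z_0,V\rangle},\quad W=X-\mu Z_0 .$$
Then $W\perp V$ and $Y-\mu Z_0=W+V$. Let $\Omega$ be the set of $(Y,\tau)$ with $X\neq0$, $\langle Z_0,V\rangle>0$ and $W\ne0$. The columns in $T=\operatorname{supp}X$ are called *active*. We put $N=|T|$ and $N_1=|T\cap S|$.

The derivative $D$ of $Y\mapsto X$ is block diagonal and vanishes on inactive columns. On an active column it has eigenvalue $1$ along $u_i$ and eigenvalue $x_i/\rho_i$ on $u_i^\perp$. Fix an orthonormal eigenbasis of each block, and keep each basis vector independently with probability equal to its eigenvalue. Let $Q$ be the projection onto the span of the kept vectors, and let $\nu$ be its rank. Given $(Y,\tau)$, the law of $\nu$ depends only on $\tau$ and the radii, and its mean is
$$\mathrm{df}=\sum_{i\in T}\big(1+(k-1)x_i/\rho_i\big).$$
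Define
$$J=\frac{\mathbb E_Q\big[\mathbf 1_{\nu=m}\big(\|QV\|_F^2\|(I-Q)W\|_F^2+\langle QV,W\rangle^2\big)\big]}{\|V\|_F^2\|W\|_F^2}\le\mathbb P_Q(\nu=m).$$
Since $QX=X$, $QV=V_T$ and $W\perp V$, this can be written as
$$\|V\|_F^2\|W\|_F^2\,J=\mu^2\,\mathbb E_Q\big[\mathbf 1_{\nu=m}\big(N\tau^2\|(I-Q)Z_0\|_F^2+\langle Y_{T^c},Z_0\rangle^2\big)\big].\tag{5}$$

**Lemma 2.3.** *Almost surely, either $Z_0$ is the only minimizer, or there is exactly one optimal pair and $\widehat Z\ne Z_0$. In the second case, take independent chi variables $\chi,\chi'$ with $m$ and $d-m$ degrees of freedom, independent of $\mathcal A$, and set*
$$\mu=\chi/\|\widehat Z-Z_0\|_F,\qquad\tau=\chi'/\|\widehat V\|_F,\qquad Y=\mu\widehat Z+\tau\widehat V .$$
*This $\mu$ agrees with the one defined above, and $X=\mu\widehat Z$. On this event, $(Y,\tau)$ has the sub-probability density*
$$2\,\mathbb E\chi\,\mathbb E\chi'\;\gamma(Y-\mu Z_0)\,\frac{J\,\|W\|_F\|V\|_F}{\tau\langle X,V\rangle},\qquad (Y,\tau)\in\Omega,\tag{6}$$
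*where $\gamma$ is the standard Gaussian density on $\mathbb R^{k,n}$.*

We call this $(Y,\tau)$ the *true model*. We compare it with the *denoising model*, in which $t$ and $\tau$ are deterministic and $Y=tZ_0+G$ with $G$ standard Gaussian. In the denoising model, let $\mathcal E_{t,\tau}$ be the event that $(Y,\tau)\in\Omega$, $\nu=m$, $|\mu-t|\le1$, and
$$\big|\|W\|_F-\sqrt m\big|\le m^{1/4},\qquad\|X\|_{1,2}\le2\mu\min\{\sqrt s,\sqrt{m/k}\},\qquad\mu\le2L\sqrt m.\tag{7}$$
Call $(t,\tau)$ *admissible* if $\tau\ge\sqrt k/2$ and $\mathbb P(\mathcal E_{t,\tau})\ge d^{-5}$. Statements about admissible parameters refer to arbitrary sequences of them. By choosing worst-case sequences, they hold uniformly.

**Lemma 2.4.** *Let $\mathcal B$ be a measurable set of pairs $(Y,\tau)$. Suppose that $\mathcal E_{t,\tau}\cap\{(Y,\tau)\in\mathcal B\}$ has negligible probability for all admissible $(t,\tau)$. Then, in the true model,*
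$$\mathbb P\big(\|\widehat Z-Z_0\|_F\ge1/L,\ (Y,\tau)\in\mathcal B\big)\to0 .$$

*Proof.* Let $P$ project onto $\operatorname{ran}\mathcal A^*$. Then $PZ_0$ is the feasible point of least Frobenius norm, and $\|PZ_0\|_F^2=(1+o(1))m/d$ in probability. With probability tending to one, therefore,
$$d^{-1/2}\le\|\widehat Z\|_{1,2}\le\min\{\sqrt s,\,2\sqrt{m/k}\}.\tag{8}$$
Also $1\le\|\widehat V\|_F\le\sqrt n$, $\|\widehat Z-Z_0\|_F\le2\sqrt d$, $\|W\|_F=\chi$ and $\|V\|_F=\chi'$. Outside an event of vanishing probability, $\|\widehat Z-Z_0\|_F\ge1/L$ thus implies (7) and
$$\sqrt k/2\le\tau\le2\sqrt d,\qquad d^{-1/2}\le\mu\le d,\qquad\|W\|_F\|V\|_F\le4d .$$
It then also implies $\tau\langle X,V\rangle=\tau^2\mu\|\widehat Z\|_{1,2}\ge1/(4d)$.

Where these bounds hold, (6) is at most $16d^3\gamma(Y-\mu Z_0)\,\mathbb P_Q(\nu=m)$. Since $\cosh\ge1$ and $\int_{-1}^1e^{-a^2/2}da\geq1$, we have
$$\gamma(Y-\mu Z_0)\le\int_{\mu-1}^{\mu+1}\gamma(Y-tZ_0)\,dt .$$
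By Fubini's theorem, the probability in question is at most
$$o(1)+16d^3\int_{\sqrt k/2}^{2\sqrt d}\int_{-1}^{d+1}\mathbb P\big(\mathcal E_{t,\tau},\ (Y,\tau)\in\mathcal B\big)\,dt\,d\tau .$$
The integrand is eventually at most $d^{-5}$, whether or not $(t,\tau)$ is admissible. ∎

## 3 Main Results

Recall $m_*$ and $n_*$ from (1), and the standing assumptions of Section 2.

**Theorem 3.1.** *If $m\gg m_*$, the range is recovered. If $m\ll m_*$, the range is missed.*

No growth condition is imposed on $k$, and $s=n$ is allowed. When $s\sqrt k$ is the dominant term of $m_*$, we can be much more precise.

**Theorem 3.2.** *Fix $\kappa,c>0$ and $0<\sigma<1$, and let*
$$k=n^{\kappa+o(1)},\qquad s=n^{\sigma+o(1)},\qquad m=(2c+o(1))\,s\sqrt{k\log n}.$$

*(a) Both $\|\widehat Z\|_F$ and $\max_{i\in\operatorname{supp}\widehat Z}\|\Pi_H\widehat Z(i)\|_2/\|\widehat Z(i)\|_2$ tend to zero in probability.*

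*(b) The fraction $|S\cap\operatorname{supp}\widehat Z|/s$ tends in probability to $1$ if $c>c_{\rm supp}$, and to $0$ if $c<c_{\rm supp}$, where*
$$c_{\rm supp}=\sqrt{1-\sigma}.$$

*(c) Let $\sigma>\kappa/2$. The range is recovered if $c>c_{\rm ran}$ and missed if $c<c_{\rm ran}$, where*
$$c_{\rm ran}=\sqrt{1-\sigma}-\sqrt{\sigma-\tfrac12\max\{\sigma,\kappa\}} .$$

Let us make two comments. First, $c_{\rm ran}>0$ exactly when $\sigma<\max\{2/3,\,1/2+\kappa/4\}$, which is the exponent of $n_*$. So (c) gives the sharp constant throughout the interior of the power-law region in which $m_*$ is governed by $s\sqrt k$.

Second, consider $c_{\rm ran}<c<c_{\rm supp}$. The minimizer then tends to zero, it vanishes on almost all of $S$, and each of its columns is almost orthogonal to $H$. Its leading singular subspace nevertheless converges to $H$.

### 3.1 The Number of Active Columns

Until Section 3.6 we work in the denoising model with admissible $(t,\tau)$. Let $p_1$ be the probability that a column in $S$ is active, and let $p_0=\mathbb P(\|G(i)\|_2>\tau)\le p_1$. Put
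$$\theta=\frac{t^2}s,\qquad\xi=1+(\sqrt{k+\theta}-\tau)_+,\qquad\bar N=sp_1+(n-s)p_0,\qquad\Gamma=\frac{mp_1}{k+\sqrt{k\bar N}} .$$
The ratio $\Gamma$ will decide whether the range is recovered.

**Lemma 3.3.** *Admissible parameters satisfy:*

*(a) $t\ge\sqrt m/(20L)$, $t^2\approx m$ and $\theta\lesssim k$;*

*(b) $\tau\le\sqrt k+4L$;*

*(c) $\bar N\lesssim1+m/\sqrt k$ and $m/\sqrt k\lesssim\xi(1+\bar N)$.*

*Moreover, w.o.p.,*
$$\max_i\rho_i\lesssim\sqrt k,\quad\max_ix_i\lesssim\xi,\quad N\lesssim1+\bar N,\quad N_1\lesssim1+sp_1,\quad\#\{i:x_i>\epsilon\}\ge\bar N/4-L^2.\tag{9}$$

*Proof.* Statements (a)–(c) are deterministic, and $\mathcal E_{t,\tau}$ meets every event of overwhelming probability. We may therefore argue at a sample point in such an intersection. There $G'=Y-\mu Z_0=G+(t-\mu)Z_0$ satisfies
$$\|G'(i)\|_2\le\sqrt k+2L\ \ (i\le n),\qquad|\langle G'(i),h_i\rangle|\le2L\ \ (i\in S),\qquad|\langle G',Z_0\rangle|\le2L .$$

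(a) By (7),
$$m/2\le\|W\|_F^2=\langle G',X-\mu Z_0\rangle\le\mu\Big(2(\sqrt k+2L)\min\{\sqrt s,\sqrt{m/k}\}+2L\Big).$$
The two terms of the minimum give $m\lesssim\mu\sqrt{sk}$ and $\mu\ge\sqrt m/(16L)$. Together with $\mu\le2L\sqrt m$ and $|\mu-t|\le1$, this proves (a).

(b) Suppose that $\tau>\sqrt k+4L$. Since some column is active, $\mu/\sqrt s>2L$. Consider the contributions of the columns to $\langle W,V\rangle$. An inactive column outside $S$ contributes zero. An inactive column in $S$ contributes
$$-\tfrac\mu{\sqrt s}\big(\tfrac\mu{\sqrt s}+\langle G'(i),h_i\rangle\big)\le0 .$$
An active column contributes $\langle G'(i)-V(i),V(i)\rangle\le\tau(\sqrt k+2L-\tau)<0$. This contradicts $W\perp V$.

The bounds (9) follow from (a), (2), Lemma 2.2(a) and Chernoff's inequality.

(c) Given $Y$, the rank $\nu$ is a sum of independent Bernoulli variables. Hence, w.o.p., $\nu=m$ implies $m/2\le\mathrm{df}\le2m$. An active column contributes between $kx_i/\rho_i$ and $1+2\sqrt k\,x_i$ to $\mathrm{df}$. Thus
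$$\sqrt k\,\#\{i:x_i>\epsilon\}\lesssim m\lesssim\sqrt k\,\xi N,$$
and (c) follows from (9). ∎

### 3.2 When the Range Is Visible

**Proposition 3.4.** *If $\Gamma\gg1$, then $\Theta(\langle X\rangle_r)=r-o(1)$ w.o.p.*

*Proof.* Let $M=XX^*=\sum_i(1-\tau/\rho_i)_+^2\,Y(i)Y(i)^*$. By (3),
$$\mathbb EM=\alpha I+BZ_0Z_0^*,\qquad B=t^2\,\mathbb E(1-\tau/\rho')_+^2\ge t^2\,\mathbb E(x_i/\rho_i)^2\quad(i\in S).$$
Since $\Gamma\gg1$, we have $p_1\ge1/d$. For $i\in S$, we have $x_i\gtrsim\xi$ with probability at least $p_1/3$. This follows from Lemma 2.2(a) if $\xi\le4L$, and from (2) otherwise. Using $\rho_i\lesssim\sqrt k$, we obtain
$$B\gtrsim mp_1\xi^2/k=\Gamma\,\xi^2\big(1+\sqrt{\bar N/k}\big).$$
Also $0\le\alpha\le\operatorname{tr}(\mathbb EM)/k\lesssim\xi^2(1+\bar N)/k$.

Discard the summands of $M$ with $x_i>\xi+L$. By (2), this leaves $M$ unchanged w.o.p. and changes its mean negligibly. Now (4) gives, w.o.p.,
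$$\|M-\mathbb EM\|\lesssim\xi^2+\xi\sqrt{\alpha+B}\ll B .$$
The leading $r$-dimensional eigenspace of $\mathbb EM$ is $H$, and the spectral gap is at least a constant times $B$. The $\sin\theta$-theorem [18] finishes the proof. ∎

### 3.3 When the Range Is Invisible

Given the radii, the directions $u_i$ are independent. They are uniform outside $S$ and have law $\mathrm{vMF}(\sqrt\theta\rho_ih_i)$ on $S$. The next lemma treats this situation. A direct change of measure does not always suffice, since it would reveal which columns are tilted. In that case we show that tilting all the *other* columns very slightly helps the leading subspace more, and is still undetectable.

**Lemma 3.5.** *Let $T_1\subseteq T$ have sizes $N_1$ and $N\le d$, and let $a_i>0$ for $i\in T$. Let $u_i\sim\mathrm{vMF}(\zeta_i)$ be independent, with $\|\zeta_i\|_2^2\le k\bar\theta$ on $T_1$ and $\zeta_i=0$ elsewhere. Assume one of the following:*

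*(i) $\bar\theta N_1\ll k$;*

*(ii) $N\gg k$, $\ \bar\theta N_1\ll\sqrt{kN}$, $\ \max a_i\lesssim1$ and $\sum a_i\gtrsim N$.*

*Put $M=\sum a_iu_iu_i^*$. Then there is a random subspace $U'$ of dimension $\min\{r,N\}$ such that $\Theta(\langle M\rangle_r)\le\Theta(U')+o(1)$ w.o.p. The density of $U'$ with respect to the uniform law has second moment at most $e^b$, where $b\ll k$.*

*Proof.* The matrix $M$ does not depend on the signs of the $u_i$, and $\langle M\rangle_r$ would be uniform if all $u_i$ were. By Lemma 2.2(c), the choice $U'=\langle M\rangle_r$ gives $b=CN_1\min\{\bar\theta,\bar\theta^2\}$. This settles (i). It also settles (ii) when $N_1\gtrsim N$, because then $N_1\bar\theta^2\ll kN/N_1\lesssim k$.

It remains to treat (ii) with $N_1\ll N$. Put $\psi=\sqrt{N/k}\gg1$ and $M_1=\sum_{T_1}a_iu_iu_i^*$. By Lemma 2.2(b), for some scalar $c_1$,
$$\|\mathbb EM_1-c_1I\|\lesssim\bar\theta N_1/k\ll\psi,\qquad\|\mathbb EM_1\|\lesssim(1+\bar\theta)N_1/k\ll\psi^2 .$$
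By (4), there is a deterministic $0<\eta\ll\psi$ with $\|M_1-c_1I\|\le\eta$ w.o.p. Set $\beta=\eta^{1/2}\psi^{-3/2}$, so that
$$\eta\ll\beta\psi^2,\qquad\beta\psi\ll1 .$$
For $i\in T\setminus T_1$, let $u_i'$ be the direction of $u_i+\beta\Pi_Hu_i$. Define $M'=\sum_{T\setminus T_1}a_iu_i'u_i'^*$ and $U'=\langle M'\rangle_r$.

Each $u_i'$ is distributed as the direction of an $N(0,(I+\beta\Pi_H)^2)$ vector. The density of that vector with respect to $N(0,I)$ has second moment
$$\big(1-(2\beta+\beta^2)^2\big)^{-r/2}\le e^{C\beta^2}.$$
So we may take $b=C\beta^2N=Ck(\beta\psi)^2\ll k$.

To compare $M'$ with $M$, let $\Delta_i=u_i'u_i'^*-u_iu_i^*$ and $q_i=\|\Pi_Hu_i\|_2^2$. Then $\|\Delta_i\|=\sin\angle(u_i,u_i')\le\beta\sqrt{q_i}$, whence $\|\mathbb E\Delta_i^2\|\le\beta^2r/k$. By symmetry, and since $\Delta_i$ is traceless, $\mathbb E\Delta_i=c_\beta(\Pi_H-\frac rkI)$ for a scalar $c_\beta$. Moreover
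$$\operatorname{tr}(\Pi_H\Delta_i)\ge\beta q_i(1-q_i),\qquad\mathbb E\,q_i(1-q_i)=\frac{r(k-r)}{k(k+2)},$$
so $c_\beta\ge\beta/(k+2)$. We have $\sum_{T\setminus T_1}a_i\gtrsim N$, so applying (4) to $\sum a_i\Delta_i$ gives, w.o.p.,
$$M'=M+c_2I+\lambda\Pi_H+E,\qquad\lambda\gtrsim\beta\psi^2,\qquad\|E\|\lesssim\eta+\beta\psi\ll\lambda .$$
Let $U=\langle M\rangle_r$. Ky Fan's maximum principle gives $\operatorname{tr}(M'\Pi_{U'})\ge\operatorname{tr}(M'\Pi_U)$ and $\operatorname{tr}(M\Pi_U)\ge\operatorname{tr}(M\Pi_{U'})$. Adding these yields $\Theta(U)\le\Theta(U')+2r\|E\|/\lambda$. ∎

**Proposition 3.6.** *Let $m\ll sk$. Assume either that $m\ll k$, or that $\xi\lesssim1$ and $\Gamma\ll1$. Whenever the radii satisfy (9), Lemma 3.5 applies with $a_i=x_i^2$, $T_1=T\cap S$ and any $\bar\theta\lesssim m/s$. If in addition $k\gg1$, then $\Theta(\langle X\rangle_r)<\delta$ w.o.p. for every fixed $\delta>0$.*

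*Proof.* By (9), $\bar\theta N_1\lesssim m/s+mp_1$. If $m\ll k$, this gives (i). Otherwise it gives $\bar\theta N_1\ll k+\sqrt{k\bar N}$, which is (i) when $\bar N\lesssim k$. When $\bar N\gg k$, (9) yields $N\approx\bar N$, $\max x_i\lesssim 1$ and $\sum x_i^2\gtrsim N$, so (ii) holds.

For the last claim, condition on the radii and take $\bar\theta=\theta\max\rho_i^2/k$. A uniform subspace of dimension at most $r$ has $\Theta\ge\delta/2$ with probability at most $2r^2e^{-k\delta/(4r^2)}$. By the Cauchy–Schwarz inequality and $b\ll k$, the probability that $\Theta(U')\ge\delta/2$ is negligible. ∎

### 3.4 The Order of the Threshold

We prove Theorem 3.1, postponing the negative part for $k\lesssim1$ to Section 3.6. Put
$$\Gamma_0=\frac{m^2/(n\sqrt k)}{k+k^{1/4}m^{1/2}}\approx\min\Big\{\Big(\frac m{n^{1/2}k^{3/4}}\Big)^2,\Big(\frac m{n^{2/3}k^{1/2}}\Big)^{3/2}\Big\}.$$
Thus $\Gamma_0\gg1$ if $m\gg\sqrt k\,n_*$, and $\Gamma_0\ll1$ if $m\ll\sqrt k\,n_*$.

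*Recovery.* Let $m\gg m_*$. On the event $\|\widehat Z-Z_0\|_F<1/L$, the $\sin\theta$-theorem gives the claim directly. By Lemma 2.4 and Proposition 3.4, it suffices to show that $\Gamma\gg1$ for admissible parameters.

If $p_1\ge1/4$, then $\bar N\lesssim m$ gives $\Gamma\gtrsim m/(k+\sqrt{km})\gg1$.

If $p_1<1/4$, then (2) gives $\tau\ge\sqrt{k+\theta}-O(1)$, so $\xi=O(1)$. By Lemma 3.3(b) we get $\theta\lesssim\sqrt k$, that is, $m\lesssim s\sqrt k$. The hypothesis therefore forces $m\gg\sqrt k\,n_*$. Lemma 3.3(c) gives $\bar N\approx m/\sqrt k$, and $p_1\ge\bar N/n$. Hence $\Gamma\gtrsim\Gamma_0\gg1$.

*Failure.* Let $m\ll m_*$, so that $m\ll sk$. By (8), with probability tending to one,
$$\|\widehat Z-Z_0\|_F\ge1-\langle\widehat Z,Z_0\rangle\ge1-2\sqrt{m/(sk)}\ge1/2.\tag{10}$$
We verify the hypothesis of Proposition 3.6. There is nothing to check if $m\ll k$, so assume $m\gtrsim k$. Then $m\ll\sqrt k\min\{s,n_*\}$ and $\theta\ll\sqrt k$. Lemma 3.3(c) gives
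$$p_0\le\bar N/n\lesssim m/(n\sqrt k)\ll1 .$$
Hence $\tau\ge\sqrt k-O(1)$, $\xi=O(1)$ and $1+\bar N\approx m/\sqrt k$.

By Lemma 2.2(b), the likelihood ratio of a radius in $S$ against a pure noise radius is
$$e^{-\theta/2}\varphi(\theta\rho^2)\le\exp\big(\theta(\rho^2-k)/2k\big).$$
This is at most $2$ for $\rho\le\sqrt k+L$. It follows that
$$p_1\lesssim m/(n\sqrt k),\qquad\Gamma\lesssim\Gamma_0\ll1.\tag{11}$$
If $k\gg1$, then Proposition 3.6, Lemma 2.4 and (10) show that the range is missed.

### 3.5 The Sharp Constants

*Proof of Theorem 3.2.* Here $m\approx s\sqrt k\ll sk$, so (10) holds. By Lemma 2.4 we may work with admissible parameters. Lemma 3.3 gives $\theta\approx\sqrt k$ and $p_0\le\bar N/n\lesssim s/n$. Hence $\tau\ge\sqrt k-O(1)$, $\xi\lesssim1$ and $\bar N\approx s$.

By (9), $\|X\|_F^2\lesssim s\ll m$ w.o.p. Since $|\mu-\|W\|_F|\le\|X\|_F$, (7) yields
$$t=(1+o(1))\sqrt m,\qquad\theta=(2c+o(1))\sqrt{k\log n}.$$
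In particular, $\|X\|_F/\mu\to0$ on $\mathcal E_{t,\tau}$, outside a negligible event. Every active column also satisfies $\|\Pi_Hu_i\|_2\le(\sqrt\theta+L)/\tau=o(1)$ w.o.p. This proves (a).

Write $\tau^2=k+2a\sqrt{k\log n}$ and pass to a subsequence on which $a$ converges, a priori possibly to infinity. We use Cramér's moderate deviation estimate: for fixed real $z$,
$$\mathbb P\big(\chi_k^2>k+(2z+o(1))\sqrt{k\log n}\big)=n^{-z_+^2+o(1)},$$
and this probability tends to $1$ if $z<0$. For $i\in S$ we have $\rho_i^2=\theta+\|G(i)\|_2^2+o(\sqrt k)$ w.o.p. So the estimate applies to $p_0$ with $z=\lim a$, and to $p_1$ with $z=\lim a-c$. From $p_0\lesssim s/n$ we get $\lim a\ge\sqrt{1-\sigma}$.

We claim that equality holds if $p_1$ is bounded away from $1$. In that case (2) gives $\xi=O(1)$ and $\mathbb Ex_i=O(1)$. The sum $\sum_{i\in S}x_i$ is a $\sqrt s$-Lipschitz function of $G$, so it is $O(s)$ w.o.p. The columns in $S$ then contribute only $O(s\sqrt k)=o(m)$ to $\mathrm{df}$. As in Lemma 3.3(c), the other columns must contribute at least $m/4$. This forces $np_0\gtrsim s$ and proves the claim.

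So, along a subsequence, either $a\to\sqrt{1-\sigma}$ or $p_1\to1$. The second alternative is impossible for $c<\sqrt{1-\sigma}$, and the first implies the second for $c>\sqrt{1-\sigma}$. In all cases,
$$p_1=n^{-(\sqrt{1-\sigma}-c)_+^2+o(1)},$$
and $p_1\to1$ if $c>\sqrt{1-\sigma}$. Since $N_1/s=p_1+o(1)$ w.o.p., this proves (b).

Finally, substituting into the definition of $\Gamma$ gives
$$\frac{\log\Gamma}{\log n}\to\sigma-\tfrac12\max\{\sigma,\kappa\}-(\sqrt{1-\sigma}-c)_+^2 .$$
For $\sigma>\kappa/2$, the limit is positive if $c>c_{\rm ran}$ and negative if $c<c_{\rm ran}$. Propositions 3.4 and 3.6 prove (c). ∎

### 3.6 Short Columns

It remains to prove the negative part of Theorem 3.1 for $k\lesssim1$. A random subspace may now be close to $H$ with non-negligible probability, so Lemma 2.4 is not enough. We use (6) to show that, in the *true* model, the active directions are nearly independent.

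The hypothesis reads $m\ll\min\{s,n^{2/3}\}$. Put
$$e_1=\langle Y_T,Z_0\rangle,\qquad e_2=\langle V_T,Z_0\rangle,\qquad a=\langle Y_{T^c},Z_0\rangle,\qquad\mu_0=\langle X,V\rangle/a .$$
Then $\langle Y,Z_0\rangle=a+e_1$ and $\mu=\mu_0a/(a+e_2)$. Let $\mathcal G$ be the $\sigma$-field generated by $\tau$, the radii and $Y_{T^c}$. Both $a$ and $\mu_0$ are $\mathcal G$-measurable.

Given the radii and $\tau$, let $\pi_v$ be the product law of $(u_i)_{i\in T}$ with factors $\mathrm{vMF}(v\rho_ih_i/\sqrt s)$ on $S$ and uniform factors elsewhere. In the denoising model, the conditional law of the active directions is $\pi_t$.

*Step 1: $e_1$ and $e_2$ are small.* By (9) and (11), in the denoising model we have $\rho_i\lesssim1$ and $N_1/s\lesssim1/s+m/n$ w.o.p. Each $e_j$ is $s^{-1/2}$ times a sum of $N_1$ terms $\langle u_i,h_i\rangle$, with coefficients $\lesssim1$. For such radii and any $0<v\lesssim\sqrt m$, Lemma 2.2(b) and Hoeffding's inequality give, w.o.p. under $\pi_v$,
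$$|e_1|+|e_2|\lesssim\eta_0:=\sqrt m\Big(\frac1s+\frac mn\Big)+\Big(\frac1s+\frac mn\Big)^{1/2}\ll1 .$$
Put $\eta=\sqrt{\eta_0}\ll1$ and $\mathcal T=\{|e_1|+|e_2|\le\eta\}$. Then $\mathcal T$ holds w.o.p. under $\pi_v$.

*Step 2: passing to the true model.* Apply Lemma 2.4, using (10) and Lemma 3.3(a). With probability tending to one, the true model has the following properties:

- The radii satisfy the bounds of Step 1.
- The radii satisfy the hypotheses of Lemma 3.5, as in Proposition 3.6.
- The event $\mathcal T$ holds.
- $L^2/30\le\mu\lesssim\sqrt m$ and $|\langle Y,Z_0\rangle-\mu|\le2L$.

Hence there is a $\mathcal G$-measurable event of probability $1-o(1)$ on which the first two properties hold and
$$a\ge L^2/40,\qquad|\mu_0-a|\le3L,\qquad\mu_0\lesssim\sqrt m,\qquad\mathbb P(\mathcal T\mid\mathcal G)=1-o(1).$$

*Step 3: the conditional law.* Condition on a point of this event. In polar coordinates, the conditional density of $(u_i)_{i\in T}$ is proportional to (6). Throughout $\mathcal T$ we have $(Y,\tau)\in\Omega$ and $\mu=\mu_0+O(\eta)$. Therefore
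$$\gamma(Y-\mu Z_0)=\gamma(Y)\,e^{\mu(a+e_1)-\mu^2/2}=\gamma(Y)\,e^{\mu_0(a+e_1)-\mu_0^2/2+O(L\eta)}.$$
The quantities $\gamma(Y)$, $\|V\|_F$, $\|X\|_F$, $\langle X,V\rangle$ and $\mathbb P_Q(\nu=m)$ are $\mathcal G$-measurable. Moreover, on $\mathcal T$,
$$\|W\|_F^2=\|X\|_F^2-2\mu(e_1-e_2)+\mu^2=(1+o(1))\big(\|X\|_F^2+\mu_0^2\big),$$
and $1-N_1/s\le\|(I-Q)Z_0\|_F^2\le1$. By (5), $J$ is constant on $\mathcal T$ up to a factor $1+o(1)$.

On $\mathcal T$, the conditional density is thus a constant times $(1+o(1))e^{\mu_0e_1}$. The density of $\pi_{\mu_0}$ is proportional to $e^{\mu_0e_1}$, and both laws give $\mathcal T$ mass $1-o(1)$. Their total variation distance therefore tends to zero.

Now apply Lemma 3.5 under $\pi_{\mu_0}$, where $\bar\theta\lesssim m/s$. Since $b\ll k\lesssim1$, we have $b\to0$, so $U'$ is asymptotically uniform in total variation. Its dimension is at most $r$, so the range is missed. This completes the proof of Theorem 3.1. ∎

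## 4 Consequences for Algorithms That Use Soft Recovery

Two algorithms are proposed in [7]. NAST reads a support off $\widehat Z$ and then minimizes the nuclear norm on it. Column Streamlining starts from $\langle\widehat Z\rangle_r$ and penalizes components orthogonal to that subspace.

Theorem 3.1 determines when the starting subspace of Column Streamlining is informative. Theorem 3.2 separates the two ways of using $\widehat Z$. For $c_{\rm ran}<c<c_{\rm supp}$, the starting subspace is asymptotically correct, while every matrix supported in $\operatorname{supp}\widehat Z$ has Frobenius distance at least $1-o(1)$ from $Z_0$. We do not prove that the subsequent iteration converges.

Our lower bounds concern the leading singular subspace of $\widehat Z$, and not arbitrary estimators. We have not treated columns of unequal length or growing rank. Outside the regime of Theorem 3.2, the logarithmic factors in the threshold remain undetermined.

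## A Appendix

### A.1 Proof of Lemma 2.2

(a) The law of $\rho$ is a Poisson mixture of chi laws, so it suffices to treat the density $f(z)\propto z^{j-1}e^{-z^2/2}$. We have $(\log f)'(z)\ge-2(z-\sqrt{j-1})_+$. Hence $f(z+\epsilon)\ge f(z)/2$ for $z\le\sqrt j+L$. The mass beyond $\sqrt j+L$ is at most $e^{-L^2/2}$.

(b) We have $\varphi(q)=\sum_jq^j/(4^jj!\,(k/2)_j)$, where $(\cdot)_j$ is the rising factorial. Termwise comparison gives $0\le2\varphi'\le\varphi/k$ and $0\le4\varphi''\le\varphi/k^2$. Differentiating in $\zeta$ gives
$$\mathbb Eu=2\varphi'\zeta/\varphi,\qquad\mathbb Euu^*=(2\varphi'I+4\varphi''\zeta\zeta^*)/\varphi,$$
and all claims follow.

(c) With $q=\|\zeta\|_2^2$, the second moment equals $(1+\varphi(4q))/(2\varphi(q)^2)\le e^{2q/k}$. For $q\le k$, the expansion $\varphi(q)=1+q/2k+O(q^2/k^2)$ shows that it is $1+O(q^2/k^2)$. ∎

### A.2 Proof of Lemma 2.3

The space $R=\operatorname{ran}\mathcal A^*$ is uniform on the Grassmannian $\mathrm{Gr}(d,m)$. Let $P$ be the projection onto it. Almost surely $PZ_0\ne0$, so every optimal pair has $\langle Z_0,\widehat V\rangle=\|\widehat Z\|_{1,2}>0$. We abbreviate $|\cdot|=\|\cdot\|_F$, $\bar v=V/|V|$ and $\bar w=W/|W|$, and write $\omega_j$ for the area of $\mathbb S^{j-1}$.

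*Step 1: an incidence relation.* Fix $\tau$, and regard $\mu>0$ as a free parameter. The map $(\widehat Z,\widehat V)\mapsto\mu\widehat Z+\tau\widehat V$ is a bijection from the optimal pairs with $\widehat Z\ne Z_0$ onto the solutions $Y$, with $(Y,\tau)\in\Omega$, of
$$F(Y;R,\mu):=P(X-\mu Z_0)+(I-P)V=0 .$$
For given $Y$, this equation holds exactly when $\mu=\langle X,V\rangle/\langle Z_0,V\rangle$ and $R=\operatorname{span}V\oplus R'$ for an $(m-1)$-dimensional subspace $R'\subseteq\{V,W\}^\perp$.

The solutions are thus the preimages of $(R,\mu)$ under a map $\Psi:(Y,R')\mapsto(R,\mu)$ between spaces of the same dimension $m(d-m)+1$. Identify $\{V,W\}^\perp$ with $\mathbb R^{d-2}$ locally, using orthonormal frames that depend smoothly on $(\bar v,\bar w)$. Then $\Psi$ is locally Lipschitz, and the area formula applies.

*Step 2: the Jacobian.* Tangent vectors at $R$ are linear maps $K:R\to R^\perp$, with the Frobenius metric. The derivative of $F$ in $(R,\mu)$ is
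$$(K,\dot\mu)\mapsto K^*W-KV-\dot\mu PZ_0 .$$
Its kernel is $\{KV=0,\ K^*W=0,\ \dot\mu=0\}$. The derivative of $\Psi$ in $R'$ is an isometry onto this kernel.

On the orthogonal complement of the kernel, $m-1$ coordinates of $K$ are multiplied by $|W|$, and $d-m-1$ by $-|V|$. The remaining coordinates $\langle\bar w,K\bar v\rangle$ and $\dot\mu$ act on the components along $\bar v$ and $\bar w$ through
$$\begin{pmatrix}|W|&-\langle Z_0,\bar v\rangle\\-|V|&0\end{pmatrix}.$$
Differentiating $F(Y;\Psi(Y,R'))=0$ in $Y$ therefore gives, almost everywhere,
$$\operatorname{Jac}\Psi=\frac{|\det(PD+(I-P)(I-D))|}{|W|^{m-1}|V|^{d-m-1}\langle Z_0,V\rangle}.$$

*Step 3: averaging over $R'$.* By multilinearity in the eigenbasis of $D$, the determinant equals $\mathbb E_Q\det(PQ+(I-P)(I-Q))$. The last operator maps $\operatorname{ran}Q$ into $R$ and $\ker Q$ into $R^\perp$, so it is singular unless $\nu=m$.

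If $\nu=m$, it acts on the plane of each principal angle $\phi$ between $R$ and $\operatorname{ran}Q$ as $\cos\phi$ times a rotation. Its determinant is then $\prod\cos^2\phi=\langle e_R,e_Q\rangle^2\ge0$, where $e_R$ and $e_Q$ are unit $m$-vectors representing the two spaces.

Write $e_R=\bar v\wedge e_{R'}$, and let $\iota$ denote contraction. Then $\langle e_R,e_Q\rangle=\langle e_{R'},\iota_{\bar v}e_Q\rangle$. Apply Parseval's identity in the $(m-1)$-th exterior power of $\{V,W\}^\perp$, with the basis induced by a uniformly random orthonormal frame. It shows that the mean square of this inner product over $R'$ is $\binom{d-2}{m-1}^{-1}$ times
$$|\iota_{\bar v}e_Q|^2-|\iota_{\bar w}\iota_{\bar v}e_Q|^2=|Q\bar v|^2-|Q\bar v\wedge Q\bar w|^2=|Q\bar v|^2|(I-Q)\bar w|^2+\langle Q\bar v,\bar w\rangle^2 .$$
The mean of the determinant is thus $J/\binom{d-2}{m-1}$.

The ratio of the volumes of $\mathrm{Gr}(d-2,m-1)$ and $\mathrm{Gr}(d,m)$ is $\omega_m\omega_{d-m}/(\omega_d\omega_{d-1})$. For measurable $g\ge0$, the area formula now gives
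$$\mathbb E\int_0^\infty\sum g(\mu\widehat Z+\tau\widehat V)\,d\mu=c_0\int\frac{g(Y)\,J\,dY}{|W|^{m-1}|V|^{d-m-1}\langle Z_0,V\rangle},\qquad c_0=\frac{\omega_m\omega_{d-m}}{\omega_d\omega_{d-1}\binom{d-2}{m-1}}.\tag{12}$$
The sum runs over the optimal pairs with $\widehat Z\ne Z_0$, and the integral over all $Y$ with $(Y,\tau)\in\Omega$.

*Step 4: uniqueness and the density.* The right side of (12) is finite for indicators of compact subsets of the domain. So, almost surely, there are at most countably many optimal pairs with $\widehat Z\ne Z_0$. The optimal pairs are the saddle points of the Lagrangian, and hence form a convex set. If one such pair exists, it is therefore the only optimal pair.

Given $R$, the random pair $(\mu,\tau)$ of the lemma has density
$$\omega_m\omega_{d-m}\,|W|^m|V|^{d-m}\,\gamma(W+V)/(\mu\tau).$$
Absorb this factor into $g$ in (12), integrate over $\tau$, and use $\mu\langle Z_0,V\rangle=\langle X,V\rangle$. This gives (6) with the constant $c_0\,\omega_m\omega_{d-m}$. The identities $\omega_j\omega_{j+1}=2(2\pi)^j/(j-1)!$ and $\mathbb E\chi_j=\sqrt{2\pi}\,\omega_j/\omega_{j+1}$ show that this constant equals $2\,\mathbb E\chi\,\mathbb E\chi'$. ∎
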